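# Behavior Cloning Without Stability: Shadowing Governs Compounding Error Under Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that turn small action errors into small rollout errors in continuous control have relied on stability of the plant, of the expert, or of controllers synthesized around the demonstrations. We show that stability is unnecessary once observations are noisy and the initial state has a density. The relevant quantity is instead the *shadowing constant* of the dynamics along the demonstrations.

For arbitrary stochastic and discontinuous policies of the observation history, unmodified behavior cloning matches the joint law of the trajectory. Its error amplification is polynomial in the shadowing constant and the inverse noise level. That constant is bounded for hyperbolic systems and for pendulum balancing, is polynomial in the horizon for every linear time-invariant system, and is subexponential along every stationary demonstration. A lower bound for all learning algorithms matches the leading term of our guarantee, for every smooth system at small noise and for every linear system at all noise levels. With action noising, the guarantee extends to demonstrators with private memory and private sensors.

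## 1 Introduction

Robots increasingly acquire their skills by fitting a generative model to recorded demonstrations [10]. The model is trained to make small action errors on the demonstrator's trajectories, but it is deployed on its own. The theory of behavior cloning concerns the gap between the two.

Block, Jadbabaie, Pfrommer, Simchowitz and Tedrake [1] controlled this gap for arbitrarily complex demonstrators. They assume access to the full state and to an oracle that stabilizes the system around each demonstration. They left open how to dispense with the oracle, how to treat partial observations and time-invariant policies, and whether their injected noise is needed. Later work reinforced the role of stability: without it, every offline learner can suffer errors exponential in the horizon [6]. Yet measurements on manipulation benchmarks find that confidently stable states are rare [9]. We therefore ask:

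> *Which property of a dynamical system determines whether a policy with small action error reproduces its demonstrator?*

For systems observed through noisy sensors, the answer is **shadowing**. Stability asks that a perturbed trajectory stay near the nominal one when both start at the same state. Shadowing asks only that it do so from *some* nearby initial state. Many unstable and chaotic systems have this property.

### 1.1 Contributions

**Theorem (informal).** *Suppose the demonstrator and the imitator act on the same sensor, and that the sensor and the initial state have noise of scale $\sigma$. Let $S$ bound the shadowing constant along the demonstrations. Then the two rollouts can be coupled so that*

$$\mathbb P[\text{they differ by more than }\sigma\text{ at any time}]\lesssim \frac{\mathrm{poly}(S)}{\sigma}\Big(\sum_{t}\mathbb E_{\rm expert}\,W_2^2(\text{expert action law},\text{imitator action law})\Big)^{1/2}.$$

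1. **No stability and no intervention (Theorem 1).** Neither policy needs to be continuous or stabilizing. We use no synthesis oracle, model, chunking, injected noise or interaction. The dynamics need only be smooth near most demonstrations.
2. **Exponential compounding is exceptional (Proposition 3.2, Corollary 3.3).** With Gaussian sensor noise, it cannot occur in a linear time-invariant system, or along a stationary demonstration of any smooth system.
3. **Shadowing is necessary (Theorem 2).** In the regimes stated in the abstract, the largest tolerable training error is of order $\sigma/S_B$, where $S_B$ is the shadowing constant for input perturbations (assumed here to be at least one). The lower bound applies even to learners that know the dynamics.
4. **Arbitrary demonstrators (Theorem 3).** Noising the recorded actions handles private memory. Private sensors add one conditional mutual information term.

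### 1.2 Key Ideas

**Charging errors to the initial state.** Take $x_{t+1}=2x_t+u_t$. An input error $\delta$ at time $s$ grows exponentially. Moving $x_1$ by $-2^{-s}\delta$ cancels it entirely and moves no earlier state by more than $|\delta|/2$. The new initial state is almost as likely as the old one, and a noisy sensor can barely distinguish the two trajectories.

**Freezing the observations.** We transport the hidden state with the whole sequence of observations and actions held fixed. The policies then cancel from the likelihood ratio, so they need no regularity. The transport may also depend on future errors.

**A mirrored imitator.** Bounding the likelihood ratio term by term would lose a power of the horizon. We instead introduce a fictitious imitator that makes the opposite errors. Its law has total mass one, and this controls the first-order term. We bound the second-order term uniformly in the horizon.

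### 1.3 Related Work

**Imitation learning.** Errors measured in total variation or Hellinger distance compound mildly [2, 3], but such accuracy is generally unattainable with continuous actions [6]. Guarantees for metric errors use stability constraints [4], derivatives of a stabilizing expert [5], or synthesized controllers [1]. Simchowitz et al. [6] prove exponential lower bounds for exactly observed states, and an upper bound for smooth stabilizing experts with well-spread data. Zhang et al. [7] use action chunking for stable plants and noise injection for stabilizing experts. Cao and Xie [8] treat quantized actions under stable dynamics. Our Theorem 3 adapts the idea of noising at both training and test time from [1].

**Shadowing and linear response.** Shadowing goes back to Anosov and Bowen. See [11] for the operator formulation that we use. Our transport follows the least-squares shadowing direction of [12]. Shadowing orbits need not be statistically typical [15], so we must control a Jacobian. It plays the role of the unstable contribution in linear response theory [13, 14]. That theory concerns invariant measures under a fixed smooth perturbation, whereas our perturbations are chosen adaptively by arbitrary measurable feedback.

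**Filtering.** In the linear Gaussian case, our mechanism reflects a classical fact: a Kalman filter can be stable without process noise when no mode lies on the unit circle [16]. Kara and Yüksel [17] show that observation channels continuous in total variation give qualitative robustness to model error.

**Techniques.** Cancelling first-order terms with two opposite shifts is familiar from statistical mechanics [18]. Appendix B uses two Hellinger lemmas from communication complexity [19].

### 1.4 Organization

Section 2 gives the setting and Section 3 the upper and lower bounds. Section 4 treats arbitrary demonstrators. Section 5 proves Theorem 1 from a transport lemma, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Setting

**Notation.** For a sequence of vectors, $\|z\|^2=\sum_t\|z_t\|^2$ and $\|z\|_1=\sum_t\|z_t\|$. Matrices and derivatives carry operator norms unless marked otherwise. We write $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $\mathsf h$ is a metric, $\mathrm{TV}\le\sqrt2\,\mathsf h$, and $\mathsf h^2\le \mathrm{KL}/2$. From here on, $\lesssim$ hides universal constants.

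**Dynamics and observations.** States $x_t\in\mathbb R^d$, inputs $u_t\in\mathbb R^m$ and observations $y_t$, for $1\le t\le H$, obey

$$x_1\sim\rho,\qquad y_t\sim q_t(\cdot\mid x_t),\qquad x_{t+1}=f_t(x_t,u_t).$$

Here $\rho$ is a Lebesgue density, and $q_t$ is a density with respect to a $\sigma$-finite measure $\nu$ on a Polish space. The triple $(\rho,q,f)$ may depend on a hidden variable $\omega$ drawn at the start of the episode. This covers random tasks, unknown parameters and process noise of any law. All maps are jointly Borel. The learner need not know any of them.

**Policies.** A policy is *observation-driven* if $u_t\sim\pi_t(y_{1:t})$ for arbitrary probability kernels $\pi_t$. This includes multimodal policies and time-invariant policies of a finite window. For a demonstrator $\pi^\star$ and an imitator $\hat\pi$, the *training error* $\varepsilon$ is given by

$$\varepsilon^2=\sum_{t=1}^H\mathbb E_{\pi^\star}\Big[\inf\ \mathbb E\min\{1,\|u-\hat u\|^2\}\Big],$$

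where the infimum is over couplings of $u\sim\pi_t^\star(y_{1:t})$ and $\hat u\sim\hat\pi_t(y_{1:t})$. Each term is at most an expected squared $W_2$ distance. For deterministic policies, $\varepsilon^2$ is at most the usual squared regression loss.

**Desideratum.** The imitation loss at tolerance $\alpha$ is

$$\mathcal L_\alpha(\hat\pi)=\inf\ \mathbb P\Big[y_{1:H}\ne\hat y_{1:H}\ \text{ or }\ \max_t\big(\|x_t-\hat x_t\|\vee\|u_t-\hat u_t\|\big)>\alpha\Big],$$

with the infimum over couplings of the two rollouts. This is the joint loss of [1], strengthened to require identical observations. The coupled initial states need only be $\alpha$-close, and this freedom is essential.

Consider a trajectory cost with values in $[0,1]$ that is $1$-Lipschitz in $(x,u)$ for the maximum norm and arbitrary in $y$. Its expectations under the two policies differ by at most $\mathcal L_\alpha+\alpha$.

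## 3 Shadowing is sufficient and necessary for behavior cloning

### 3.1 The shadowing constant

Along a trajectory $(x,u)$, let $A_t=\partial_xf_t(x_t,u_t)$ and $B_t=\partial_uf_t(x_t,u_t)$. Define

$$(Le)_t=e_{t+1}-A_te_t,\qquad (B\delta)_t=B_t\delta_t,\qquad 1\le t<H.$$

The map $L:\mathbb R^{dH}\to\mathbb R^{d(H-1)}$ is always onto. Let $L^+=L^\top(LL^\top)^{-1}$. We call $\|L^+\|$ the **shadowing constant** and $\|L^+B\|$ the **input shadowing constant**.

The sequence $L^+B\delta$ is the smallest solution of $e_{t+1}=A_te_t+B_t\delta_t$ with $e_1$ left free. Imposing $e_1=0$ would give the usual input-to-state gain.

**Definition 3.1.** Fix $M,S,\Gamma\ge1$, $S_B\ge 0$ and $\sigma\in(0,1]$. A trajectory $(\omega,x,y,u)$ is *regular* if:

- **(R1)** Each $f_t$ is $C^3$ on the $\sigma$-ball about $(x_t,u_t)$, and its first three derivatives are bounded by $M$ there.
- **(R2)** $\|L^+\|\le S$ and $\|L^+B\|\le S_B$.
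- **(R3)** Each $\log q_t(y_t\mid\cdot)$ is $C^2$ with Hessian $\succeq-\sigma^{-2}I$ on the $\sigma$-ball about $x_t$, and its gradient at $x_t$ has norm at most $\Gamma/\sigma$. The same holds for $\log\rho$ at $x_1$.

**Assumption 1.** The demonstration is regular on an event of probability at least $1-p$.

One may always take $S_B=MS$. Condition (R1) permits discontinuous dynamics away from the demonstrated state-input pairs.

For an example of (R3), let $y_t=Cx_t+\sigma v_t$ and $x_1=\bar x_1+\sigma v_0$, with $\|C\|\le1$ and independent standard Gaussian $v_t$. Then (R3) holds with probability $1-p$ for

$$\Gamma=\sqrt d+\sqrt{2\log((H+1)/p)}.\tag{3.1}$$

No observability is needed. We call the case $C=I$ the *Gaussian model*. For noise with bounded score, such as logistic noise, $\Gamma$ does not depend on $H$.

**Proposition 3.2.** *Suppose $\|A_t\|\le M$ for all $t$, where $M\ge1$.*

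**(a) Hyperbolic systems.** *If $(A_t)$ has an exponential dichotomy with constants $(C,\varrho)$, then $\|L^+\|\le 2C/(1-\varrho)$. This includes uniformly contracting and uniformly expanding systems.*

**(b) Linear time-invariant systems.** *If $A_t\equiv A$, then $\|L^+\|=O_A(H^k)$. Here $k$ is the size of the largest Jordan block of $A$ on the unit circle, or $0$ if there is none.*

**(c) Balancing.** *Let $x_t=(\phi_t,\phi_{t-1})$ and $\phi_{t+1}=2\phi_t-\phi_{t-1}+\nabla_\phi U(\phi_t,u_t)$. If $\nabla_\phi^2U\succeq\mu I\succ0$ along the trajectory, then $\|L^+\|\le1+2/\mu$.*

**(d) Nonzero Lyapunov exponents.** *Let $\gamma_1\ge\dots\ge\gamma_d$, $\gamma=\min_i|\gamma_i|>0$, and $n\ge8/\gamma$. Suppose that for $k\in\{n,2n\}$, the singular values $s_i$ of every product of $k$ consecutive $A_t$ satisfy $|\log s_i-k\gamma_i|\le\gamma k/(8d)$. Then $\|L^+\|\le17\sqrt H\,nM^{2n}e^{\gamma n/2}$.*

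**(e) Stationary demonstrations.** *If $(A_t)_{t\ge1}$ is any stationary random sequence, then $H^{-1}\log\|L^+\|\to0$ in probability.*

Parts (a)–(c) are standard calculations. Part (c) covers the inverted pendulum $\phi_{t+1}=2\phi_t-\phi_{t-1}+\eta^2(\sin\phi_t+u_t)$ whenever $|\phi_t|\le\phi_{\max}<\pi/2$.

Say that the demonstrations have *concentrated nonzero exponents* if each product of $k$ consecutive $A_t$ violates the inequality in (d) with probability $O(e^{-ck})$, for some $c>0$. Taking $n=O(\log (H/p))$ then gives $S=\mathrm{poly}(H/p)$ with probability $1-p$.

### 3.2 A guarantee for unmodified behavior cloning

For a sufficiently large universal constant $C_0$, define

$$K^2=C_0\left[\frac{(1+S_B)^2}{\sigma^2}+\Big(d+\frac\Gamma\sigma\Big)(MS)^7\right].\tag{3.2}$$

When every $f_t$ is affine, the second term is omitted.

**Theorem 1.** *Let $\pi^\star$ and $\hat\pi$ be observation-driven policies with training error $\varepsilon$. Under Assumption 1,*

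$$\mathcal L_\sigma(\hat\pi)\le\sqrt{3\,(p+K^2\varepsilon^2)}.$$

Every quantity on the right is evaluated under the demonstrator's distribution. The constant $K$ depends on the horizon only through the parameters of Definition 3.1. A per-step error $\varepsilon_0$ thus costs $O(K\sqrt H\varepsilon_0)$, and any supervised learning rate becomes a closed-loop rate.

**Corollary 3.3.** *Suppose the $f_t$ are $C^3$ with uniformly bounded first three derivatives, the sensor is linear with fixed nondegenerate Gaussian noise, and $\rho$ is positive and $C^2$. Fix an observation-driven demonstrator, and let the observation-driven policy $\hat\pi_H$ have training error $\varepsilon_H$ at horizon $H$. Then $\mathcal L_\alpha(\hat\pi_H)\to0$ for every $\alpha>0$ in each of these cases:*

1. *The system is linear time-invariant or has concentrated nonzero exponents, and $\varepsilon_H\le H^{-c}$ for a large enough constant $c$.*
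2. *The sequence $(A_t)$ is stationary, and $\varepsilon_H\le e^{-cH}$ for some $c>0$, however small.*

*Proof.* Fix $p>0$. For large $H$, Assumption 1 holds with a fixed $\sigma\le\alpha$ and $\Gamma=O(\sqrt{\log H})$. By Proposition 3.2, we can take $S=\mathrm{poly}(H)$ in the first case and $S=e^{o(H)}$ in the second. Hence $K\varepsilon_H\to0$ and $\limsup_H\mathcal L_\alpha\le\sqrt{3p}$. Let $p\to0$. ∎

**Remark (both sources of randomness are needed).** Take $x_{t+1}=2x_t+u_t$. If $x_1=0$ is deterministic, let the demonstrator always play $0$. If $x_1$ is random but $y_1=x_1$, let it play $-2y_1$ and then $0$. In either case, adding $\varepsilon$ to the first input gives $x_H=2^{H-2}\varepsilon$ instead of $0$. In particular, Theorem 1 is consistent with the lower bounds of [6], where states are observed exactly.

### 3.3 A matching lower bound

Work in the Gaussian model, with the first three derivatives of the $f_t$ continuous and bounded by $M$ everywhere. Fix a trajectory $(\bar x,\bar u)$ with $\|L^+\|\le S$ and $s:=\|L^+B\|>0$. Choose gains $G_t$ and $R\ge1$ such that, for all $t$,

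$$\|G_t\|\le R,\qquad\sum_{j=1}^t\big\|(A_{t-1}+B_{t-1}G_{t-1})\cdots(A_j+B_jG_j)\big\|\le R.$$

Some finite $R$ always works. It is independent of $H$ when the linearization is uniformly stabilizable, as in [1]. Let $\Gamma$ be given by (3.1) with $p=1/200$, and set

$$\sigma_0=\big(7M^3R^6S\sqrt H\,(\Gamma+8/s)^2\big)^{-1}.$$

For affine dynamics, set $\sigma_0=1$.

**Theorem 2.** *Let $\sigma\le\sigma_0$, $\alpha<1/2$ and $\varepsilon=8\sigma/s$.*

**(a)** *There are deterministic observation-driven policies $\pi^\star,\hat\pi$ with training error at most $\varepsilon$ and $\mathcal L_\alpha(\hat\pi)\ge0.98$. With probability at least $0.99$ each, the final input of $\hat\pi$ is $0$ and that of $\pi^\star$ is a fixed unit vector.*

**(b)** *Given $N$, add an observed task label that is uniform on $2N$ values. There is a family of deterministic demonstrators against all of which one known policy has training error at most $\varepsilon$. Yet every algorithm that is given the system and $N$ demonstrations has $\mathbb E\,\mathcal L_\alpha\ge1/5$ against some member of the family.*

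Let $S_B^\star$ be the supremum of $\|L^+B\|$ over trajectories of length $H$, and assume it is positive. Let $\varepsilon_{\rm crit}$ be the supremum of those $\varepsilon$ for which training error at most $\varepsilon$ forces $\mathcal L_\sigma\le1/2$, for every $\bar x_1$ and every pair of observation-driven policies.

**Corollary 3.4 (characterization).** *There is a universal $c>0$ such that, for every such system and horizon,*

$$\frac{c\,\sigma}{1+S_B^\star}\le\varepsilon_{\rm crit}\le\frac{16\,\sigma}{S_B^\star}$$

*for all sufficiently small $\sigma$. For affine, possibly time-varying dynamics, this holds for all $\sigma\in(0,1]$.*

*Proof.* Every trajectory has $\|L^+\|\le HM^H$, so the first term of (3.2) dominates for small $\sigma$. Theorem 1 with $p=1/200$ and $K\varepsilon\le1/4$ gives the first inequality. Theorem 2(a), applied to a trajectory with $s\ge S_B^\star/2$, gives the second. ∎

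### 3.4 Merits and drawbacks of shadowing

Shadowing separates systems that stability cannot. Let $x_{t+1}=a_tx_t+u_t$ and $H=2n+2$.

- If $a_t=2$ for $t\le n+1$ and $a_t=1/2$ afterwards, then $\|L^+\|\le2$. To see this, solve outward from $e_{n+2}=0$.
- If the two phases are reversed, then $\|L^+\|\ge2^{n-1}$. To see this, apply $L^\top$ to $\lambda_t=2^{-|t-n-1|}$.

Both systems have open-loop gain of order $2^n$, but only the second has exponential compounding. The harmful pattern is contraction, which erases the variability in the demonstrations, followed by expansion in the same direction.

Our guarantee is informative only when the training error is below the noise level. It also does not contain the theorem of [1]. Given their oracle, that theorem allows demonstrators that read the exact state.

## 4 Arbitrary demonstrators via action noising

Now let $u_t$ be drawn from any kernel of $(\omega,x_{1:t},y_{1:t},u_{1:t-1})$. This represents any causal demonstrator, after its private plans and sensors are marginalized out. Define its *privileged information* by

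$$\mathcal I=\sum_{t=1}^H I\big(u_t\,;\,(\omega,x_{1:t})\ \big|\ y_{1:t},u_{1:t-1}\big).$$

We have $\mathcal I=0$ whenever the demonstrator sees only the recorded observations, whatever its memory and internal randomness.

**Algorithm.** Replace each recorded input by $\tilde u_t=u_t+\tau\xi_t$, with independent standard Gaussian $\xi_t$. Let $a_t$ be the conditional density of $\tilde u_t$ given $(y_{1:t},\tilde u_{1:t-1})$. Fit conditional densities $\hat a_t$ to these. At test time, sample $\tilde u_t$ from $\hat a_t$, execute it, and append it to the history. No noise is injected while the demonstrations are collected.

**Theorem 3.** *Let $\varepsilon_{\rm KL}^2=\sum_t\mathbb E\,\mathrm{KL}(a_t\|\hat a_t)$, with the expectation over noised demonstrations. For any demonstrator satisfying Assumption 1,*

$$\mathcal L_\sigma(\hat a)\lesssim\sqrt{p+\mathcal I}+K\tau\sqrt{mH}+\varepsilon_{\rm KL}.$$

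**Wasserstein-accurate samplers.** Suppose a generative model samples the clean $u_t$ given $(y_{1:t},\tilde u_{1:t-1})$ with mean squared $W_2$ error $\varepsilon_0^2$ per step. Add $\mathcal N(0,\tau^2I)$ to its output. Joint convexity of KL gives $\varepsilon_{\rm KL}^2\le H\varepsilon_0^2/(2\tau^2)$. Optimizing over $\tau$ yields

$$\mathcal L_\sigma\lesssim\big(p+\mathcal I+\sqrt m\,KH\varepsilon_0\big)^{1/2}.$$

**Exactly recorded states.** Suppose the data contain exact states, as in [1], while the demonstrator perceives $x_t+\sigma_\star v_t^\star$ with unrecorded Gaussian noise. Create observations $y_t=x_t+\sigma v_t$ at both training and test time. Then $\mathcal I\le dH\sigma^2/(2\sigma_\star^2)$, as shown in Appendix B.

Choose $\sigma=\sigma_\star^{2/3}\varepsilon_0^{1/3}$ and $\tau=\sigma_\star^{1/3}\varepsilon_0^{2/3}$, and suppose Assumption 1 holds at this scale with bounded $M,S,d,m$. The loss is then $\tilde O\big(\sqrt p+\sqrt H(\varepsilon_0/\sigma_\star)^{1/3}\big)$. This controls the joint law and uses no oracle. The bound in [1] is of order $H\varepsilon_0^{1/3}$ and controls marginals.

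## 5 Analysis Overview

### 5.1 Transporting the initial state

Fix $\omega$, $y$, $u$ and an input perturbation $\delta$. Let $x^\theta(a)$ be the state sequence started at $a$ and driven by $u+\theta\delta$. Define

$$\ell(z)=\log\rho(z_1)+\sum_t\log q_t(y_t\mid z_t).$$

**Lemma 5.1 (transport).** *Suppose $K\|\delta\|\le1$. There are injective $C^1$ maps $\psi_{+1},\psi_{-1}$ on open subsets of $\mathbb R^d$, and a function $D$, with the following property. Whenever $(\omega,x^0(a),y,u)$ is regular and $\theta=\pm1$, the map $\psi_\theta$ is defined at $a$, and*

$$\big\|\big(x^\theta(\psi_\theta(a))-x^0(a),\ \delta\big)\big\|\le\sigma,\tag{5.1}$$

$$\ell\big(x^\theta(\psi_\theta(a))\big)+\log\det\nabla\psi_\theta(a)\ \ge\ \ell(x^0(a))+\theta D(a)-K^2\|\delta\|^2.\tag{5.2}$$

*On regular trajectories $D$ is uniformly bounded, and $\psi_\theta,D$ are jointly Borel in $(\omega,a,y,u,\delta)$.*

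The proof is in Appendix A. The same $D$ appears for both signs of $\theta$.

### 5.2 Adaptive perturbations

Let $\kappa_t(du_t,d\delta_t\mid y_{1:t},u_{1:t-1},\delta_{1:t-1})$ be arbitrary kernels. For $\theta\in\{-1,0,1\}$, let $P_\theta$ be the law of $(\omega,x_1,y,u,\delta)$ when the plant receives $u_t+\theta\delta_t$. Let $Q_\theta$ be its marginal on $(y,u,\delta)$.

**Proposition 5.2.** *Suppose the trajectory is regular on an event of $P_0$-probability at least $1-p$. Put*

$$b=p+K^2\,\mathbb E_0\sum_t\min\{1,\|\delta_t\|^2\}.$$

*Then $\mathsf h^2(Q_0,Q_1)\le\frac32b$. Moreover, $P_0$ and $P_1$ have a coupling under which, with probability at least $1-\sqrt{3b}$, the observations agree and all states and executed inputs are within $\sigma$.*

*Proof.* Let $\mathcal G$ be the regularity event intersected with $\{K\|\delta\|\le1\}$, and let $\eta=K^2\|\delta\|^2$. Since $K\ge1$,

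$$P_0(\mathcal G^c)+\mathbb E_0[\eta\mathbf 1_{\mathcal G}]\le p+\mathbb E_0\min\{1,\eta\}\le b.\tag{5.3}$$

The three laws factor as

$$P_\theta=\mathbb P(d\omega)\cdot e^{\ell(x^\theta(x_1))}dx_1\cdot\prod_t\nu(dy_t)\,\kappa_t(du_t,d\delta_t\mid\cdot),$$

and only the middle factor depends on $\theta$. On $\mathcal G$, let $T_\theta$ replace $x_1$ by $\psi_\theta(x_1)$ and leave the other coordinates fixed. Put $w_\theta=\mathbf 1_{\mathcal G}\,e^{\theta D-\eta}$. Changing variables in $x_1$ and applying (5.2) gives the inequality of measures

$$(T_\theta)_\#(w_\theta P_0)\le P_\theta,\qquad\theta=\pm1.\tag{5.4}$$

For $\theta=-1$, this implies $\mathbb E_0w_{-1}\le1$. Using $e^z\ge1+z$, we obtain

$$-\mathbb E_0[D\mathbf 1_{\mathcal G}]\le P_0(\mathcal G^c)+\mathbb E_0[\eta\mathbf 1_{\mathcal G}].$$

Write $w=w_{+1}$. Using $e^z\ge 1+z$ again, and then (5.3),

$$\mathbb E_0\sqrt w\ \ge\ P_0(\mathcal G)+\tfrac12\mathbb E_0[(D-\eta)\mathbf 1_{\mathcal G}]\ \ge\ 1-\tfrac32P_0(\mathcal G^c)-\mathbb E_0[\eta\mathbf 1_{\mathcal G}]\ \ge\ 1-\tfrac32b.$$

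Since $T_1$ preserves $(y,u,\delta)$, inequality (5.4) gives $Q_1\ge\mathbb E_0[w\mid y,u,\delta]\,Q_0$. Jensen's inequality then gives $1-\mathsf h^2(Q_0,Q_1)\ge\mathbb E_0\sqrt w$. This proves the first claim.

For the second, place the measure $\min\{1,w\}P_0$ on the graph of $T_1$. By (5.4), it extends to a coupling of $P_0$ and $P_1$. By (5.1), the two rollouts are close on the graph. The mass placed there is $\beta=\mathbb E_0\min\{1,w\}$. Since $\mathbb E_0w\le1$, Cauchy–Schwarz gives

$$(\mathbb E_0\sqrt w)^2\le\beta\,\mathbb E_0\max\{1,w\}\le\beta(2-\beta).$$

Thus $(1-\beta)^2\le2(1-\mathbb E_0\sqrt w)\le3b$. ∎

### 5.3 Proof of Theorem 1

For each $y_{1:t}$, draw $(u_t,\hat u_t)$ from an optimal coupling in the definition of $\varepsilon$. For a bounded continuous cost, optimal couplings can be chosen measurably in the marginals [23, Corollary 5.22]. Set $\delta_t=\hat u_t-u_t$.

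Under $P_0$ the plant is driven by $\pi^\star$, and under $P_1$ it is driven by $\hat\pi$. Proposition 5.2 applies with $b=p+K^2\varepsilon^2$. ∎

## 6 Discussion

With noisy sensors, the compounding error of behavior cloning is governed by $\|L^+B\|$, which can be exponentially smaller than the open-loop gain. Given Jacobians along the demonstrations, this quantity can be computed by banded linear algebra. It would be useful to measure it on robotic benchmarks.

Several questions remain. Our characterization for nonlinear systems requires small noise, and at a fixed noise level the true amplification may be smaller than $K$. We have not optimized the exponent $7$ in (3.2). Finally, Theorem 3 conditions on the entire history, and we do not know the shortest context that suffices for a demonstrator with private memory.

## Appendix A. Proof of Lemma 5.1

Write $x=x^0(a)$, $r=\|\delta\|$ and $\Lambda=MS$.

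**Step 1: the flow and its Jacobian.** Let $F(z,u)_t=z_{t+1}-f_t(z_t,u_t)$, so that $\partial_zF=L$ and $\partial_uF=-B$. Consider the open set of $(z,\theta)\in\mathbb R^{dH}\times\mathbb R$ for which every $f_t$ is $C^3$ near $(z_t,u_t+\theta\delta_t)$. On this set, evaluate $L$ and $B$ at $(z,u+\theta\delta)$ and define

$$N=(LL^\top)^{-1},\quad\lambda=NB\delta,\quad V=L^\top\lambda=L^+B\delta,\quad\Pi=I-L^+L,\quad\zeta_t=(V_t,\delta_t).$$

Let $\Phi_\theta$ be the flow of $\dot z=V(z,\theta)$, and put $z(\theta)=\Phi_\theta(x)$. A dot will denote the total derivative along this flow.

Since $LV=B\delta$, the flow preserves $F(z,u+\theta\delta)$. Hence $z(\theta)$ is the trajectory driven by $u+\theta\delta$ from $\psi_\theta(a):=z_1(\theta)$. The map $\psi_\theta$ is $C^1$ on the open set where it is defined. It is injective, because $z_1(\theta)$ determines $z(\theta)$ and the flow is injective.

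The change of coordinates $z\mapsto(z_1,F(z,u+\theta\delta))$ is triangular with unit Jacobian. In these coordinates the flow fixes the second component. Liouville's formula therefore gives

$$\log\det\nabla\psi_\theta(a)=\log\det\nabla\Phi_\theta(x)=\int_0^\theta(\operatorname{div}V)(z(s),s)\,ds.\tag{A.1}$$

For affine dynamics, $V$ is constant and $\|V\|\le S_Br$. Then (5.1) is immediate and the integral in (A.1) vanishes. Step 6 applies with no remainder terms, using only the first term of (3.2). We continue with the general case.

**Step 2: a priori bounds.** Work on the largest interval about $0$ in $[-1,1]$ on which the solution exists and

$$\|(z(\theta)-x,\theta\delta)\|\le\min\{\sigma/2,\ 1/(2\Lambda)\}.\tag{A.2}$$

There, $L$ differs from its initial value by at most $M/(2\Lambda)=1/(2S)$. Its smallest singular value is thus at least $1/(2S)$, so

$$\|L^+\|\le2S,\qquad\|\zeta\|\le3\Lambda r,\qquad\|\lambda\|\le4S\Lambda r.$$

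We also need an $\ell^1$ bound on $N$, of the kind in [20]. The matrix $J=I-LL^\top/(4M^2)$ is block tridiagonal, and $\|J\|\le1-(4\Lambda)^{-2}$. Its $k$th power maps a vector supported on one block to a vector supported on at most $2k+1$ blocks. Since $N=(4M^2)^{-1}\sum_{k\ge0}J^k$,

$$\|N\|_{1\to1}\le\frac1{4M^2}\sum_{k\ge0}\sqrt{2k+1}\,\big(1-(4\Lambda)^{-2}\big)^k\lesssim MS^3.$$

Both $L$ and $L^\top$ have $\ell^1$ operator norm at most $2M$.

**Step 3: the acceleration.** Define block-diagonal operators $X$ and $Y$ by

$$(Xe)_t=\nabla^2f_t[\zeta_t,(e_t,0)],\qquad\langle e',Ye\rangle=-\sum_t\big\langle\lambda_t,\nabla^2f_t[(e_t,0),(e'_t,0)]\big\rangle.$$

Then $\dot L=-X$. Put $g_t=\nabla^2f_t[\zeta_t,\zeta_t]$ and $c=\dot L^\top\lambda$. Differentiating $LV=B\delta$ and $V=L^\top\lambda$ gives

$$L\dot V=g,\qquad\dot V=c+L^\top\dot\lambda,\qquad\dot\lambda=N(g-Lc).$$

We have $\|g\|_1\le M\|\zeta\|^2\lesssim M\Lambda^2r^2$ and $\|c\|_1\le M\|\zeta\|\|\lambda\|\lesssim\Lambda^3r^2$. By Step 2, for a universal constant $C_1$,

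$$M\|\dot\lambda\|_1+\|\dot V\|_1\le C_1\Lambda^6r^2.$$

Writing $V_0=V(x,0)$, it follows that

$$\|z(\theta)-x-\theta V_0\|_1\le C_1\Lambda^6r^2,\qquad\|V_0\|\le S_Br.\tag{A.3}$$

**Step 4: the flow exists on $[-1,1]$.** By (3.2) and $Kr\le1$,

$$(1+S_B)r\le\sigma/\sqrt{C_0},\qquad\Lambda^7r^2\le\sigma/C_0.\tag{A.4}$$

The left side of (A.2) is at most $3\Lambda r$ by Step 2. It is also at most $(1+S_B)r+C_1\Lambda^6r^2$ by (A.3). For large $C_0$, (A.4) therefore makes (A.2) strict, and the interval is all of $[-1,1]$. This proves (5.1).

**Step 5: the divergence.** Differentiate the same two identities in $z$ alone. This gives $L\nabla V=X$ and, because $\Pi L^\top=0$, also $\Pi\nabla V=\Pi Y$. Hence

$$\operatorname{div}V=\operatorname{tr}(L^+X)+\operatorname{tr}(\Pi Y).$$

To differentiate this along the flow, we use

$$\tfrac d{d\theta}L^+=-L^+\dot LL^++\Pi\dot L^\top N,\qquad\dot\Pi=-L^+\dot L\Pi-(L^+\dot L\Pi)^\top.$$

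Let $\|\cdot\|_F$ and $\|\cdot\|_*$ be the Frobenius and nuclear norms. The blocks of $X$ and $Y$ have size $d\times d$, so summing over blocks gives

$$\|X\|_F\le\sqrt d\,M\|\zeta\|,\qquad\|\dot X\|_*\le dM\big(\|\zeta\|^2+\|\dot V\|_1\big),$$

$$\|Y\|_F\le\sqrt d\,M\|\lambda\|,\qquad\|\dot Y\|_*\le dM\big(\|\zeta\|\|\lambda\|+\|\dot\lambda\|_1\big).$$

Combining these bounds,

$$\Big|\tfrac d{d\theta}\operatorname{div}V\Big|\lesssim S^2\|X\|_F^2+S\|\dot X\|_*+S\|X\|_F\|Y\|_F+\|\dot Y\|_*\lesssim d\Lambda^7r^2.$$

No factor of $H$ appears. By (A.1), for a universal constant $C_2$,

$$\log\det\nabla\psi_\theta(a)\ge\theta\,(\operatorname{div}V)(x,0)-C_2d\Lambda^7r^2.\tag{A.5}$$

**Step 6: the likelihood.** By (R3), each block of $\nabla\ell(x)$ has norm at most $2\Gamma/\sigma$. Also $\nabla^2\ell\succeq-2\sigma^{-2}I$ on the segment from $x$ to $z(\theta)$. Taylor's theorem and (A.3) give

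$$\ell(z(\theta))\ge\ell(x)+\theta\langle\nabla\ell(x),V_0\rangle-\frac{2\Gamma}\sigma C_1\Lambda^6r^2-\frac{2S_B^2r^2+2C_1^2\Lambda^{12}r^4}{\sigma^2}.$$

By (A.4), $\Lambda^{12}r^4/\sigma^2\le\Lambda^6r^2/\sigma$. Adding (A.5) and taking $C_0$ large proves (5.2), with

$$D=\langle\nabla\ell(x),V_0\rangle+(\operatorname{div}V)(x,0).$$

The estimates above bound $D$ in terms of $H$, $d$ and the regularity parameters. Joint measurability holds because derivatives are limits of difference quotients and the flow is a limit of Euler schemes. ∎

## Appendix B. Proof of Theorem 3

**Step 1: removing privileged information.** Let $\pi_t^\circ$ be the demonstrator's conditional law of $u_t$ given $(y_{1:t},u_{1:t-1})$. Let $\mathbf P^\star$ and $\mathbf P^\circ$ be the laws of $(\omega,x,y,u)$ under the demonstrator and under $\pi^\circ$. The chain rule gives $\mathrm{KL}(\mathbf P^\star\|\mathbf P^\circ)=\mathcal I$.

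Every event $E$ therefore satisfies

$$\sqrt{\mathbf P^\circ(E)}\le\sqrt{\mathbf P^\star(E)}+\sqrt2\,\mathsf h(\mathbf P^\star,\mathbf P^\circ)\le\sqrt{\mathbf P^\star(E)}+\sqrt{\mathcal I}.$$

So the regularity event has $\mathbf P^\circ$-probability at least $1-2p-2\mathcal I$.

**Step 2: executing the noise.** Let $\mathbf P'$ be the rollout law of the policy that internally draws $u_t\sim\pi_t^\circ(y_{1:t},u_{1:t-1})$ and executes $\tilde u_t=u_t+\tau\xi_t$. Let $\hat{\mathbf P}$ be the imitator's rollout law. Write $Q$, $Q'$ and $\hat Q$ for the laws of $(y,\tilde u)$ in the noised data, under $\mathbf P'$, and under $\hat{\mathbf P}$.

Apply Proposition 5.2 with $\delta_t=\tau\xi_t$, so that $b\le2p+2\mathcal I+K^2\tau^2mH$. The loss at tolerance $\sigma$ between $\mathbf P^\circ$ and $\mathbf P'$ is at most $\sqrt{3b}$. By data processing and the triangle inequality,

$$\mathsf h(Q,Q')\le\sqrt{\mathcal I/2}+\sqrt{3b/2}.\tag{B.1}$$

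**Step 3: exchanging factors.** Call a product of conditional densities of $\tilde u_t$ given $(y_{1:t},\tilde u_{1:t-1})$ a *policy factor*. Call a product of conditional densities of $y_t$ given $(y_{1:t-1},\tilde u_{1:t-1})$ a *plant factor*. Conditional densities are extended arbitrarily to null histories. Any policy factor times any plant factor is a probability density.

We have $Q=ae$, $Q'=a'e_0$ and $\hat Q=\hat ae_0$. Here $a=\prod_ta_t$, $\hat a=\prod_t\hat a_t$, $e$ is the plant factor of the noised data, and

$$a'=\int\prod_t\pi_t^\circ(du_t\mid y_{1:t},u_{1:t-1})\,\mathcal N(\tilde u_t;u_t,\tau^2I),$$

$$e_0=\mathbb E_\omega\int\rho(x_1)\prod_tq_t\big(y_t\mid x_t(x_1,\tilde u)\big)\,dx_1.$$

Taking ratios of successive partial integrals shows that $a'$ is a policy factor and $e_0$ is a plant factor.

The next two observations are the Pythagorean and cut-and-paste lemmas of [19]. First, $a+a'\ge2\sqrt{aa'}$ gives

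$$\mathsf h^2(ae,ae_0)+\mathsf h^2(a'e,a'e_0)\le2\,\mathsf h^2(ae,a'e_0).$$

Second, $\mathsf h(ae,\hat ae_0)=\mathsf h(ae_0,\hat ae)$, since the two affinities have the same integrand. Finally, $\mathrm{KL}(ae\|\hat ae)=\varepsilon_{\rm KL}^2$. Therefore

$$\mathsf h(Q,\hat Q)\le\mathsf h(ae_0,ae)+\mathsf h(ae,\hat ae)\le\sqrt2\,\mathsf h(Q,Q')+\varepsilon_{\rm KL}.\tag{B.2}$$

**Step 4: restoring the states.** Under both $\mathbf P'$ and $\hat{\mathbf P}$, the conditional law of $(\omega,x_1)$ given $(y,\tilde u)$ is proportional to the integrand of $e_0$. Hence $\mathrm{TV}(\mathbf P',\hat{\mathbf P})=\mathrm{TV}(Q',\hat Q)$. Gluing the three couplings gives

$$\mathcal L_\sigma\le\mathrm{TV}(\mathbf P^\star,\mathbf P^\circ)+\sqrt{3b}+\sqrt2\big(\mathsf h(Q',Q)+\mathsf h(Q,\hat Q)\big).$$

Substituting (B.1) and (B.2) completes the proof. ∎

**The bound on $\mathcal I$ in Section 4.** Compare the demonstrator with a copy that perceives $y_t+\sigma_\star v_t^\star$ in place of $x_t+\sigma_\star v_t^\star$. By the chain rule, the KL divergence between the two laws, with the perceptions included, is

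$$\sum_t\frac{\mathbb E\|y_t-x_t\|^2}{2\sigma_\star^2}=\frac{dH\sigma^2}{2\sigma_\star^2}.$$

Marginalizing out the perceptions can only decrease it. The copy then becomes a policy of $(y_{1:t},u_{1:t-1})$. Among such policies, $\pi^\circ$ minimizes the divergence from $\mathbf P^\star$, with value $\mathcal I$.

## Appendix C. Proof of Theorem 2

**(a)** Evaluate $L$ and $B$ along $(\bar x,\bar u)$. Choose $\delta$ with $\|\delta\|=8\sigma/s$ and $L^+B\delta=8\sigma w$, where $\|w\|=1$. For $i\in\{0,1\}$ and $t<H$, let $\pi^i$ play

$$u_t=u_t^0(y)+i\delta_t,\qquad u_t^0(y)=\bar u_t+G_t(y_t-\bar x_t).$$

At time $H$, both policies compute

$$Z(y)=\sigma^{-1}\big\langle w,\ L^+\big[L(y-\bar x)-B(u^0(y)-\bar u)\big]\big\rangle.$$

They play a fixed unit vector $\mathbf e$ if $Z>4$, and $0$ otherwise. The training error between them is at most $\|\delta\|=\varepsilon$.

Under $\pi^i$, let $\Delta=L(x-\bar x)-B(u-\bar u)$ be the sequence of Taylor remainders. Since $L^+L$ is an orthogonal projection that fixes $w$,

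$$Z=\langle w,v_{1:H}\rangle+8i+\sigma^{-1}\langle w,L^+\Delta\rangle.$$

For affine dynamics $\Delta=0$. Otherwise, put $\beta=\Gamma+8/s$ and work on the event $\max_{0\le t\le H}\|v_t\|\le\Gamma$, which has probability at least $0.995$.

Suppose inductively that $\|\Delta_j\|\le\sigma$ for all $j<t$. The state deviation follows the closed-loop linearization, with forcing $B_j(\sigma G_jv_j+i\delta_j)+\Delta_j$ of norm at most $2MR\beta\sigma$. Thus

$$\|x_t-\bar x_t\|\le2MR^2\beta\sigma,\qquad\|u_t-\bar u_t\|\le3MR^3\beta\sigma.$$

Taylor's theorem and $\sigma\le\sigma_0$ now give

$$\|\Delta_t\|\le7M^3R^6\beta^2\sigma^2\le\sigma/(S\sqrt H).$$

This closes the induction and shows $\|L^+\Delta\|\le\sigma$.

The variable $\langle w,v_{1:H}\rangle$ is standard normal, so its absolute value is below $3$ with probability more than $0.997$. Hence $\pi^i$ ends with $u_H=i\mathbf e$ with probability at least $0.99$. Take $\pi^\star=\pi^1$ and $\hat\pi=\pi^0$.

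**(b)** For $g\in\{0,1\}^{2N}$, let the demonstrator follow $\pi^{g(j)}$ on label $j$. The policy $\pi^0$ has training error at most $\varepsilon$ against every $g$.

Draw $g$ uniformly, and condition on the data and on the learner's output. At least $N$ labels are unseen, and their bits remain uniform. Under any coupling, the probability that the label is $j$ and the rollouts match is at most

$$\frac1{2N}\Big(0.01+\mathbb P\big[\|\hat u_H-g(j)\mathbf e\|\le\alpha\ \big|\ j\big]\Big).$$

Since $\alpha<1/2$, the two possible balls are disjoint. For an unseen label, the average of this bound over $g(j)$ is therefore at most $0.51/(2N)$. The expected loss is at least $N\cdot0.49/(2N)>1/5$, and some fixed $g$ attains at least this average. ∎

## Appendix D. Proof of Proposition 3.2

For (a)–(c), it suffices to exhibit a small solution of $Le=r$ for each $r$.

**(a)** An exponential dichotomy is a sequence of projections with $A_t\Pi_t=\Pi_{t+1}A_t$, such that $A_t$ maps $\ker\Pi_t$ bijectively onto $\ker\Pi_{t+1}$ and, for some $\varrho<1$,

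$$\|\Phi_{t,s}\Pi_s\|\le C\varrho^{t-s}\quad(t\ge s),\qquad\|\Phi_{t,s}(I-\Pi_s)\|\le C\varrho^{s-t}\quad(t\le s).$$

Here $\Phi_{t,s}$ is the transition map, run backward on the kernels when $t<s$. The sequence

$$e_t=\sum_{s<t}\Phi_{t,s+1}\Pi_{s+1}r_s-\sum_{s\ge t}\Phi_{t,s+1}(I-\Pi_{s+1})r_s$$

solves $Le=r$. Young's convolution inequality gives the bound.

**(b)** Use the same formula, with $\Pi$ the spectral projection for the eigenvalues of modulus at most one. Then $\sum_{j<H}\|A^j\Pi\|=O(H^k)$, and the backward terms decay geometrically.

**(c)** Write $e_t=(a_t,b_t)$, $r_t=(r_t',r_t'')$ and $W_t=\nabla_\phi^2U(\phi_t,u_t)$. Set $a_0=a_H=0$, $r_0''=0$ and $b_t=a_{t-1}+r''_{t-1}$. The remaining equations are

$$(2I+W_t)a_t-a_{t-1}-a_{t+1}=r''_{t-1}-r'_t,\qquad1\le t<H.$$

The operator on the left is symmetric and $\succeq\mu I$. Hence $\|a\|\le\sqrt2\|r\|/\mu$, and $\|e\|\le\sqrt2\|a\|+\|r\|\le(1+2/\mu)\|r\|$.

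**(d)** The argument is a form of the avalanche principle [21]. Let $k$ be the number of positive $\gamma_i$, and put $\mu=e^{7\gamma n/8}$. Every product of $n$ consecutive matrices has $k$ singular values at least $\mu$, and the rest are at most $1/\mu$.

Let $\Phi_-$ and $\Phi_+$ be adjacent such products, with $\Phi_-$ the earlier one. Let $\Pi_-$ project orthogonally onto the top $k$ left singular vectors of $\Phi_-$. Let $\Pi_+$ project onto the top $k$ right singular vectors of $\Phi_+$. Let $\chi$ be the product of the cosines of the principal angles between these two spaces.

After normalization, each exterior power $\wedge^k\Phi_\pm$ is within $\mu^{-2}$ of its leading rank-one part. Together with the hypothesis, this gives

$$e^{-\gamma n/2}\le\frac{\|\wedge^k(\Phi_+\Phi_-)\|}{\|\wedge^k\Phi_+\|\,\|\wedge^k\Phi_-\|}\le\chi+2\mu^{-2}.$$

So every cosine is at least $\kappa=\frac12e^{-\gamma n/2}$. Then $\kappa\|\Pi_+z\|\le\|\Pi_-\Pi_+z\|$ for all $z$, and consequently

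$$\|z\|\le\tfrac2\kappa\big(\|\Pi_-z\|+\|(I-\Pi_+)z\|\big).\tag{D.1}$$

This inequality is trivial when $k\in\{0,d\}$.

We now bound $\|\lambda\|$ in terms of $\|L^\top\lambda\|$. With $\lambda_0=\lambda_H=0$, we have $(L^\top\lambda)_t=\lambda_{t-1}-A_t^\top\lambda_t$. Put $E=nM^n\|L^\top\lambda\|$. Iterating gives

$$\|\lambda_s-(A_t\cdots A_{s+1})^\top\lambda_t\|\le E\qquad(0\le t-s\le n).\tag{D.2}$$

Let $a=\max_{jn<H}\|\lambda_{jn}\|$, and fix $j\ge1$ with $jn<H$. If $(j+1)n\ge H$, then (D.2) with $t=H$ gives $\|\lambda_{jn}\|\le E$. Otherwise, apply (D.2) to the two products that meet at time $jn$. It bounds both $\|\Pi_-\lambda_{jn}\|$ and $\|(I-\Pi_+)\lambda_{jn}\|$ by $a/\mu+E$.

By (D.1), $a\le4a/(\kappa\mu)+4E/\kappa$. Since $\gamma n\ge8$, we have $4/(\kappa\mu)\le1/2$, so $a\le8E/\kappa$. One more use of (D.2) gives

$$\|\lambda_t\|\le M^na+E\le17M^ne^{\gamma n/2}E\qquad\text{for all }t.$$

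The claim follows, because $\|L^+\|=\sup_\lambda\|\lambda\|/\|L^\top\lambda\|$.

**(e)** Extend $(A_t)$ to a two-sided stationary sequence, and put $n=H-1$. Let $a(s,t)$ be the log-determinant of the principal submatrix of $LL^\top$ on blocks $s,\dots,t$, with $a(s,s-1)=0$. It depends only on $A_s,\dots,A_t$.

The corresponding rows of $L$ contain a unit triangular square submatrix, so $a(s,t)\ge0$ by Cauchy–Binet. Fischer's inequality gives $a(s,t)\le a(s,j)+a(j+1,t)$, and $a(t,t)$ is bounded.

Kingman's theorem [22] states that for a stationary, nonnegative, integrable subadditive array, $a(1,t)/t$ converges almost surely to

$$\bar\gamma=\inf_t\ t^{-1}\,\mathbb E[a(1,t)\mid\text{shift-invariant }\sigma\text{-field}].$$

Applied to the inverse shift, it shows that $a(1-t,0)/t$ has the same limit. By stationarity,

$$\frac1n\max_{0\le t\le n}\Big(|a(1,t)-\bar\gamma t|+|a(n-t+1,n)-\bar\gamma t|\Big)\to0\quad\text{in probability}.$$

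Deleting block $t$ of the block tridiagonal matrix $LL^\top$ splits it into two diagonal blocks. By Jacobi's complementary minor identity, the diagonal blocks of $N=(LL^\top)^{-1}$ therefore satisfy

$$\log\det N_{tt}=a(1,t-1)+a(t+1,n)-a(1,n).$$

This is $o(n)$ in probability, uniformly in $t$. Every eigenvalue of $N_{tt}$ is at least $(2M)^{-2}$, so $\|N_{tt}\|\le(2M)^{2(d-1)}\det N_{tt}$. We conclude that

$$(2M)^{-2}\le\|L^+\|^2\le\operatorname{tr}N\le nd\,(2M)^{2(d-1)}\max_t\det N_{tt}=e^{o(n)}$$

in probability. ∎
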